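\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{defi}{Definition}
\newtheorem{prop}{Proposition}
\newtheorem{lemm}{Lemma}
\newtheorem{theo}{Theorem}

\title{On the Complexity of Envy-Free Cake Cutting:\\ A Proof by Dominoes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deng, Qi and Saberi showed that, for fixed $d\ge 2$, the deterministic query
complexity of dividing a cake among $d+1$ players with $d$ cuts and envy at
most $\epsilon$ is $\Theta((K/\epsilon)^{d-1})$. Here utilities are
$K$-Lipschitz and may depend on the whole division. We give a short
self-contained proof. The lower bound uses no earlier bound for fixed points:
an adversary lays dominoes on a $d$-dimensional chessboard, and a single
formula turns the dominoes into utilities.

The same construction reproves, directly from the definition of PPAD, their
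theorem that the discrete problem is PPAD-complete when the preferences are
given by circuits.
\end{abstract}

\section{Introduction}

A cake, the interval $[0,1]$, is to be cut at $d$ points and shared by $d+1$
people whose tastes differ. Under mild assumptions this can be done so that
nobody would rather have another person's piece~\cite{Stromquist,Su}. How many
questions must we ask before we can do it, up to an error $\epsilon$?

Deng, Qi and Saberi~\cite{DQS} found the answer $\Theta((K/\epsilon)^{d-1})$
for deterministic algorithms, $K$-Lipschitz utilities and fixed $d\ge2$. In
their lower bound a player's opinion of a piece may depend on the whole
division, as Hollender and Rubinstein~\cite{HR} point out, and we work in the
same model. Later hardness results~\cite{HR,HMR,MS} treat utilities that depend
on the piece alone. In that narrower model the exponent $d-1$ is false for
$d\ge4$ (Appendix A.2).

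The difficult half of the theorem is the lower bound. In~\cite{DQS} it is
transferred, through a colored cube and a Sperner coloring of a simplex, from
the lower bound of Chen and Deng~\cite{CD08} for zeros of direction-preserving
functions. That result, which sharpened~\cite{HPV}, does most of the work. Its
method is to hide a path in a grid and to build a vector field around the path
that has no zero at any bend, in any dimension. Chen and Teng~\cite{CT}, who
also handle randomized algorithms, manage the bends by first rerouting the path
so that it makes only certain permitted turns.

Our proof has no such chain of reductions and no analysis of bends. We reprove
two results of~\cite{DQS}, and leave aside their algorithm for three monotone
players.

\paragraph{The bound in the oracle model.}
We start from identical players with a zigzag utility, for which the envy-free
divisions are the centers of the cells of a chessboard. Two neighboring
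solutions can be canceled by a change confined to the interior of the domino
that contains them (Lemma~\ref{cancel}). Different dominoes do not interact, so
every packing of dominoes is a legal instance. An adversary now only has to
cover each queried cell, and it can do so for $\Omega(n^{d-1})$ rounds on a
board of side $n$ (Lemma~\ref{game}). These two lemmas give the lower bound.
The upper bound is the parity search of~\cite{DQS}, which we include with a
full proof.

\paragraph{Completeness for PPAD.}
Laying dominoes along a drawing of an \textsc{End-of-Line} graph proves
hardness for every fixed $d\ge2$. The hardness of the planar Brouwer
problem~\cite{CD09}, which~\cite{DQS} uses, is not needed. We borrow only the
rule of~\cite{CD09} for removing crossings and the diagonal layout found
in~\cite{CT}.

\paragraph{Sources of the ideas.}
Treating a matching as a vector field that is singular at the unmatched cells
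is Forman's idea~\cite{Forman}. Freedman, Hastings, Nayak and Qi~\cite{FHNQ}
turn certain dimer coverings of the cubic lattice into unit vector fields. An
adversary that stays in a large unqueried component appears in local
search~\cite{LTT} and, closest to our use, in the search for the end of a path
studied by Gerbner et al.~\cite{GKPRW}. Dantchev and Riis~\cite{DR} route
dominoes between zones of a planar board to prove lower bounds for resolution.
Proposition~\ref{tiles}(b) is Gomory's chessboard argument~\cite{Honsberger}.
Our contribution is formula~(\ref{formula}) and the observation that it joins
these ideas into a complete proof.

\section{Boards, Blocks and Dominoes}

Throughout, $d\ge2$ is fixed and implied constants depend only on $d$. Let
$m\ge1$ and $n=2m+1$. A \emph{cell} is a point $z\in\{1,\dots,n\}^d$, which we
identify with the closed cube $2z+[-1,1]^d$. The cells make up the
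\emph{board} $[1,2n+1]^d$. A \emph{domino} is the union of two cells with a
common facet. A \emph{packing} is a set of dominoes, no two of which share a
cell.

The cells in $\{2,\dots,n\}^d$ form the \emph{core}. It splits into the
\emph{blocks} $\prod_j\{2b_j+2,\,2b_j+3\}$, which we regard as the vertices $b$
of the grid graph $G$ on $\{0,\dots,m-1\}^d$. Color the cells black and white
by the parity of their coordinate sum, so that the cell $w=(2,3,\dots,3)$ of
block $0$ is white. A \emph{link} from a block $A$ to an adjacent block $B$ is
a domino with its black cell in $A$ and its white cell in $B$.

\begin{prop}\label{tiles}
\begin{enumerate}
\item[(a)] There is a link from any block to any adjacent block.
\item[(b)] A block can be tiled by dominoes. So can a block from which one
black and one white cell have been removed.
\item[(c)] Some packing covers exactly $w$ and the cells outside the core.
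\end{enumerate}
\end{prop}

\begin{proof}
(a) Since $d\ge2$, each side of a block has a black cell.

(b) A block is a $d$-cube, so it has a Hamiltonian cycle (a Gray code). Colors
alternate along the cycle. Removing two cells of opposite colors therefore
leaves arcs with an even number of cells. In both cases, pair consecutive
cells.

(c) Let $h=(1,3,\dots,3)$. As $n$ and $h_j$ are odd,
$\{1,\dots,n\}\setminus\{h_j\}$ splits into pairs of consecutive integers. For
a cell $z\ne h$, take the first $j$ with $z_j\ne h_j$ and replace $z_j$ by its
partner. This pairs up all cells except $h$, and it pairs core cells with core
cells. Discard the dominoes in the core and add the domino $\{h,w\}$.
\end{proof}

\section{Covering the Queried Cells}

\begin{lemm}\label{game}
Suppose that fewer than $m^{d-1}/(2d)$ cells are named, adaptively and one at a
time. An adversary can maintain a packing, never removing a domino, so that
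each named cell is covered before the next is named.
\end{lemm}

\begin{proof}
Let $Q$ be the set of blocks that contain a cell named so far. We first show
that $G-Q$ has a component $R$ with more than $m^d/2$ blocks. Join each of the
$m^{2d}$ ordered pairs $(a,b)$ of blocks by the path that corrects coordinates
$1,\dots,d$ in turn. If $v$ lies on the $j$-th leg, then $b_k=v_k$ for $k<j$
and $a_k=v_k$ for $k>j$. So $v$ lies on at most $dm^{d+1}$ paths, and $Q$ meets
fewer than half of all the paths. Hence some $a$ is joined in $G-Q$ to more
than half of the blocks.

The adversary keeps the following invariant:
\begin{quote}
\emph{All cells outside $R$ are covered. Exactly one cell in $R$ is covered,
and it is white.}
\end{quote}
Named cells lie outside $R$, so this suffices. At the start $R=G$, and
Proposition~\ref{tiles}(c) applies.

When a new cell is named, let $R'$ be the new large component. It meets $R$,
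since each has more than half of the blocks, and so $R'\subseteq R$. Take a
shortest path $B_0,\dots,B_k$ in $R$ from the block of the covered white cell
to $R'$, where possibly $k=0$. Lay a link from $B_{s}$ to $B_{s+1}$ for each
$s<k$. The links use one black cell in each of $B_0,\dots,B_{k-1}$ and one
white cell in each of $B_1,\dots,B_k$, so no cell is used twice. Now $R'$ has
exactly one covered cell, a white cell of $B_k$. Each block of $R\setminus R'$
has either no covered cell or one of each color. Fill these blocks by
Proposition~\ref{tiles}(b).
\end{proof}

\section{Envy-Free Cake Cutting and Dominoes}

\subsection{Preferences, utilities and solutions}

A \emph{cut} is a vector $x=(x_0,\dots,x_d)$ of nonnegative numbers with sum
$1$, the lengths of the pieces from left to right. Each player
$i\in\{0,\dots,d\}$ has a \emph{preference function} $P_i$, which selects a
piece $P_i(x)$ of positive length. The discrete problem of~\cite{DQS} is the
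following.

\begin{defi}
A \emph{discrete envy-free solution} of scale $N$ is a list of cuts
$x^{(0)},\dots,x^{(d)}$ in $\frac1N\mathbb Z^{d+1}$ such that any two differ by
at most $1/N$ in each of the coordinates $1,\dots,d$, and the pieces
$\pi(i)=P_i(x^{(i)})$ are distinct.
\end{defi}

\emph{$K$-Lipschitz utilities} are functions $u_{ij}(x)$, the value of piece
$j$ to player $i$, that are zero when $x_j=0$, positive when $x_j>0$, and
$K$-Lipschitz in the maximum norm. In particular $u_{ij}(x)\le Kx_j$, as
required in~\cite{DQS}. A cut $x$ with a permutation $\pi$ is
\emph{$\epsilon$-envy-free} if $u_{i\pi(i)}(x)\ge u_{ij}(x)-\epsilon$ for all
$i,j$.

When utilities are given, $P_i$ selects a piece of largest utility. The cuts of
a discrete solution are within distance $d/N$ of each other, so
\begin{equation}\label{round}
\text{a discrete envy-free solution makes $(x^{(0)},\pi)$ a
$(2dK/N)$-envy-free division.}
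\end{equation}

\subsection{The utilities of a packing}

Put $L=d(2n+1)+2$. For a cut $x$ write $y=Lx$, and call $(y_1,\dots,y_d)$ the
\emph{position} of $x$.

\begin{lemm}\label{cancel}
Every packing $T$ defines $K$-Lipschitz utilities, the same for all players,
with the following property. Suppose the position of $x$ is off the board or in
a domino of $T$. Then
\begin{enumerate}
\item[(a)] the utilities at $x$ do not change when dominoes are added to $T$;
\item[(b)] under every assignment of the pieces of $x$, some player has envy at
least $K/(6L)$.
\end{enumerate}
\end{lemm}

\begin{proof}
Let $g$ be the zigzag that interpolates linearly between the values
\[
g(0)=-2,\quad g(1)=-1,\quad g(3)=1,\quad g(5)=-1,\quad\dots,\quad g(2n+1)=1,
\]
and equals $1$ from there on. The last sign is right because $n$ is odd. For
$1\le j\le d$ set $f_j=g(y_j)$, with one exception. On a domino of $T$ with
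center $p$ and long side parallel to axis $j$, set
\begin{equation}\label{formula}
f_j=\sigma\min\{\sigma g(y_j),\ 2\rho-1\},\qquad\text{where }
\sigma=g(p_j)=\pm1,\quad \rho=\max_{1\le k\le d,\ k\ne j}|g(y_k)|.
\end{equation}
On the two end facets of the domino $\sigma g(y_j)=-1$, and on its other facets
$\rho=1$. In both cases (\ref{formula}) gives $f_j=g(y_j)$. So a domino changes
$f$ only in its own interior. It follows that $f$ is well defined and
continuous, and that adding dominoes does not change it off the board or on a
domino of $T$. Each formula is $2$-Lipschitz in $y$; splitting a segment where
it enters and leaves dominoes shows that each $f_j$ is too.

Every player gives piece $j$ the utility $\frac{K}{2L}U_j$, where
\[
U_0=\min\{y_0,2\},\qquad U_j=2+f_j\quad(1\le j\le d).
\]
These utilities are $K$-Lipschitz in $x$ and satisfy (a). The values in
(\ref{formula}) lie in $[-1,1]$, so $U_j$ is zero when $y_j=0$ and positive
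otherwise.

Somebody receives the worst piece. For (b) it is therefore enough to find two
of the numbers $U_j$ that differ by at least $1/3$. If $y_j>2n+1$ for some
$j\ge1$, then $U_j=3$ and $U_0\le2$. Otherwise $y_0\ge2$ by the choice of $L$,
so $U_j-U_0=f_j$, and we need some $|f_j|\ge1/3$. If the position is off the
board, then $y_j<1$ for some $j\ge1$, and $f_j<-1$. Suppose it is in a domino
parallel to axis $j$. If $\rho\ge1/3$, then $|f_k|\ge1/3$ for some $k\ne j$. If
$\rho<1/3$, then $\sigma f_j\le2\rho-1<-1/3$.
\end{proof}

\section{Complexity of Cake Cutting}

A \emph{preference query} returns one value $P_i(x)$. A \emph{value query}
returns all the numbers $u_{ij}(x)$ at an arbitrary cut $x$.

\begin{theo}[matching bound~\cite{DQS}]\label{main}
Fix $d\ge2$, and let preferences and utilities be functions of the whole cut,
as in Section~4.1. For large $N$ and $K/\epsilon$, the deterministic query
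complexity is
\begin{enumerate}
\item[(a)] $\Theta(N^{d-1})$ for finding a discrete envy-free solution of scale
$N$;
\item[(b)] $\Theta((K/\epsilon)^{d-1})$ for finding an $\epsilon$-envy-free
division under $K$-Lipschitz utilities.
\end{enumerate}
The upper bounds use only preference queries, and they also bound the number of
arithmetic operations. The lower bounds hold even for identical players, and in
(b) even with value queries.
\end{theo}

\begin{proof}
By (\ref{round}), it suffices to prove the upper bound in (a) and the lower
bound in (b). We prove the latter for value queries. These determine the
preferences when ties go to the leftmost piece.

\emph{Upper bound.} Describe a cut by its scaled knife positions
$t_k=N(x_0+\dots+x_{k-1})$, which range over
$S=\{0\le t_1\le\dots\le t_d\le N\}$. The hyperplanes $t_k\in\mathbb Z$ and
$t_k-t_l\in\mathbb Z$ divide $S$ into the simplices of Kuhn's
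triangulation~\cite{Kuhn}. The vertices of such a simplex are obtained from a
lattice point by increasing the $d$ coordinates by $1$, one at a time in some
order. Give vertex $t$ to player $\sum_kt_k \bmod(d+1)$, and color it with that
player's preferred piece. The vertices of a simplex have distinct owners, and
each length $x_j$ varies among them by at most $1/N$. So a \emph{full} simplex,
one with all $d+1$ colors, is a solution.

Call a facet with colors $0,\dots,d-1$ a \emph{door}. A full simplex has one
door, and any other simplex has none or two. Thus in any union of simplices,
the number of full simplices has the parity of the number of doors on the
boundary. Color $j$ never occurs where $x_j=0$. The boundary doors of $S$ are
therefore the full simplices of its face $x_d=0$. By induction on the dimension,
$S$ has an odd number of full simplices; this is Sperner's lemma.

Let $C$ be a lattice cube of side $s$. The boundary of the union of the
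simplices in $S\cap C$ lies in the $3d+1$ hyperplanes that bound $S$ or $C$.
Each of these contains at most $(s+1)^{d-1}$ lattice points of $C$. So
$O(s^{d-1})$ queries and operations give the parity of the number of full
simplices in $S\cap C$. Start with a cube containing $S$ whose side is a power
of two less than $2N$. Repeatedly split the cube into $2^d$ equal cubes and keep
one of odd parity. At side $1$, inspect the at most $d!$ simplices that remain.
Since $d\ge2$, the costs form a geometric series with sum $O(N^{d-1})$.

\emph{Lower bound.} Take the largest $m$ for which $L=d(4m+3)+2$ satisfies
$K/(6L)>\epsilon$. Then $m=\Theta(K/\epsilon)$. Consider an algorithm that
makes at most $q$ queries, where $q+1<m^{d-1}/(2d)$, and run it against the
adversary of Lemma~\ref{game}. When the position of a queried cut is on the
board, name a cell containing it and let the adversary cover that cell. Then,
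on the board or off it, answer with the utilities of the current packing. Treat
the output cut as one more query.

Let $T$ be the final packing. By Lemma~\ref{cancel}(a), every answer is correct
for the utilities of $T$. By Lemma~\ref{cancel}(b), the output is not
$\epsilon$-envy-free for them. Hence a correct algorithm needs at least
$m^{d-1}/(2d)-1=\Omega((K/\epsilon)^{d-1})$ queries.
\end{proof}

Now let $N$ be given in binary and the functions $P_i$ by Boolean circuits. An
output that is not a piece of positive length is read as the first such piece.
The class PPAD~\cite{Pap} consists of the search problems that reduce in
polynomial time to \textsc{End-of-Line}. In that problem, successor and
predecessor circuits describe a loopless directed graph on $\{0,\dots,M-1\}$
with all in-degrees and out-degrees at most $1$. Vertex $0$ has an outgoing edge
and no incoming edge. The task is to find another \emph{unbalanced} vertex, one
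whose two degrees differ.

\begin{theo}[\cite{DQS}]\label{ppad}
For every fixed $d\ge2$, finding a discrete envy-free solution for preferences
given by circuits is PPAD-complete. It is hard even for identical players.
\end{theo}

\begin{proof}
Membership is the classical path-following argument, written out in Appendix
A.1. For hardness, take $m=3M$ and draw the given graph in the plane of blocks
$(b_1,b_2,0,\dots,0)$. An edge $v\to v'$ runs horizontally from $(3v,3v)$ to
$(3v',3v)$ and then vertically to $(3v',3v')$. Row $3v$ carries only the
horizontal segment of the edge leaving $v$. Column $3v'$ carries only the
vertical segment of the edge entering $v'$. So two segments that meet either
join head to tail, or cross at a point $c\in3\mathbb Z^2$ interior to both. At a
crossing with unit directions $a$ and $b$, replace the four grid edges at $c$ by
\[
c-a\ \to\ c-a+b\ \to\ c+b\qquad\text{and}\qquad c-b\ \to\ c+a-b\ \to\ c+a .
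\]
The two new points were unused, and distinct crossings have disjoint
$3\times3$ neighborhoods. Every block now has in-degree and out-degree at most
$1$. The unbalanced blocks are the blocks $(3v,3v)$ with $v$ unbalanced.

Start with the packing of Proposition~\ref{tiles}(c), and lay a link along each
grid edge of the drawing. Fill every balanced block, and also block $0$, by
Proposition~\ref{tiles}(b). Make all choices by fixed local rules. In the
resulting packing $T$, every uncovered cell lies in a block $(3v,3v)$ such that
$v$ solves \textsc{End-of-Line}. The domino on a given cell, if there is one, is
found with a constant number of evaluations of the circuits. So the leftmost
best piece under the utilities of $T$ is computable in polynomial time; let this
be every player's preference.

Take $N=12dL+1$. By (\ref{round}), a discrete solution gives a cut $x^{(0)}$
with envy less than $K/(6L)$. By Lemma~\ref{cancel}(b), its position lies in an
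uncovered cell, and that cell reveals $v$.
\end{proof}

\section{Discussion and Conclusion}

A hidden path is still present in our instances, as the chain of links. However,
the utilities never have to follow it. They see one straight domino at a time,
and all turns are absorbed by the tilings of the blocks. This is why every
dimension $d\ge2$ is handled by the same few lines. Our adversary is adaptive, so
the argument does not recover the randomized bound of~\cite{CT}. We also claim no
lower bound for utilities that depend only on the piece.

\appendix
\section*{Appendix}

Neither part of the appendix is used in the proof of Theorem~\ref{main}.

\subsection*{A.1 Membership in PPAD}

We follow~\cite{Cohen,Pap}. Color $S$ as in the proof of Theorem~\ref{main}.
For $0\le k\le d$, let $S_k$ be the face $x_{k+1}=\dots=x_d=0$. Only the colors
$0,\dots,k$ occur on it. A \emph{$k$-room} is a $k$-simplex of $S_k$ on which all
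of $0,\dots,k-1$ occur. For $k\ge1$, its doors are its facets with exactly these
colors. It has one door if color $k$ occurs, and two otherwise.

Join two $k$-rooms that share a door. A door on the boundary of $S_k$ lies in
$S_{k-1}$ and is itself a $(k-1)$-room; join it to the $k$-room that contains it.
Every $(k-1)$-room with all $k$ colors is such a door, of exactly one $k$-room.
Hence all rooms have degree $2$, except for the unique $0$-room and the full
$d$-simplices, which have degree $1$.

To orient the edge through a door of a $k$-room, list the vertices of the door
by color as $v_0,\dots,v_{k-1}$, and let $v_k$ be the remaining vertex. Direct
the edge into the room if $\det(v_0,\dots,v_k)>0$ in the coordinates
$x_0,\dots,x_k$, and out of the room otherwise. Two rooms sharing a door lie on
opposite sides of it, so the rule is consistent. In a room with two doors the
two lists differ by a transposition, so one edge enters and one leaves. If the
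door is itself a room, then $\det(v_0,\dots,v_k)$ is a positive multiple of that
room's determinant $\det(v_0,\dots,v_{k-1})$. For $k\ge2$ the smaller room
therefore also has one edge entering and one leaving. For $k=1$ the edge leaves
the $0$-room.

Rooms have descriptions of $O(\log N)$ bits, and their neighbors are computable
in polynomial time. Strings that describe no room are isolated vertices. We
obtain an \textsc{End-of-Line} instance whose solutions are the full
$d$-simplices.\qed

\subsection*{A.2 Why utilities must depend on the whole cut}

The text of~\cite{DQS} introduces utilities as functions of a piece, whereas its
hardness proofs prescribe $P_i(x)$ cut by cut. The second reading is the one
under which the query bound holds for all $d$.

Indeed, suppose each utility depends only on the interval being valued, and ties
go to the leftmost piece. The preferences at scale $N$ are then determined by
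$d+1$ weak orders on $O(N^2)$ intervals, so there are $2^{O(N^2\log N)}$ possible
profiles. Apply the halving method~\cite{Littlestone}. Color each vertex of $S$
by a plurality vote of the profiles consistent with the answers so far. No vertex
gets the color of an empty piece, so there is a full simplex. Query its vertices.
Either it is a solution, or some answer differs from the vote and at least half
of the profiles are eliminated. Thus $O(N^2\log N)$ preference queries suffice,
which is $o(N^{d-1})$ for $d\ge4$.

\end{document}
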